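\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\tr{\top}
\def\ov{\overline}
\def\til{\widetilde}
\def\a{\mathbf{a}} \def\e{\mathbf{e}} \def\m{\mathbf{m}} \def\s{\mathbf{s}}
\def\w{\mathbf{w}} \def\x{\mathbf{x}} \def\z{\mathbf{z}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\D{\mathbf{D}} \def\E{\mathbf{E}} \def\I{\mathbf{I}} \def\P{\mathbf{P}}
\def\Q{\mathbf{Q}} \def\T{\mathbf{T}} \def\U{\mathbf{U}} \def\W{\mathbf{W}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\proof}{\noindent\underline{Proof:}\quad}
\newcommand{\ep}{\mbox{}\hfill$\Box$\medskip}

\begin{document}

\title{Motifs of Cycle Reservoirs from a Single Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear reservoir compares input time series through a kernel, whose eigenvectors (motifs) are the temporal patterns the reservoir responds to. The main theorem of Ti\v{n}o's \emph{Dynamical Systems as Temporal Feature Spaces} states that every motif of a simple cycle reservoir is a damped repetition of one block. Its refinement states that a periodic input coupling shortens the block and limits the number of motifs. We give one short proof of both. We show that:
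{\bf (1)} a factorization of the feature map turns the spectral decomposition over one period, term by term, into the spectral decomposition over the whole past horizon;
{\bf (2)} the only property of the dynamics needed is that the input coupling returns to a multiple of itself;
{\bf (3)} the motif weights originally stated for an input coupling with $k$ identical blocks must be multiplied by $\sqrt{k}$.
\end{abstract}

\section{Introduction}

A model that learns from a data stream needs some summary of what it has seen so far. In reservoir computation this summary is the state of a fixed input-driven dynamical system, and only a readout from the state is trained \cite{Jaeger,LJ}. The system can be very plain. Units connected in a ring with one common weight compete well with randomly coupled ones \cite{RT}, and such simple cycle reservoirs have universal approximation properties \cite{LFT}.

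To explain the success of the ring, Ti\v{n}o \cite{Tino} studied the inner product of reservoir states as a kernel on time series and described it through its motifs. His central rigorous result is the block structure of the motifs of a cycle reservoir (Theorem 7.1), together with its refinement for periodic input couplings (Theorem 7.2).\footnote{Theorem numbers, equation numbers and quoted formulas refer to the arXiv versions of the cited papers.} We take this pair as the main theorem. The treatment of i.i.d.\ couplings in \cite{Tino} is approximate and that of the phase transition is numerical, and neither is addressed here.

The proof in \cite{Tino} is the only one we know of. It computes the entries of the kernel matrix, partitions the matrix into blocks and verifies a candidate eigenvector. For periodic couplings it repeats these steps inside one block and composes the two results. Fong, Li and Ti\v{n}o \cite[Remark 2.4]{FLT} quote the theorem without reproving it, and go on to identify the motifs at unit spectral radius.

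Several ingredients of our argument appear in earlier work. The closest is that of Verzelli, Alippi, Livi and Ti\v{n}o \cite[eqs.\ (26)--(28)]{VALT}. They write the state of a cycle reservoir as a fixed matrix applied to the input history folded around the ring, and note that a periodic input coupling lowers the rank of that matrix. They do not derive the motifs or their weights from this representation. Our factorization (\ref{eq:fold}) is a finite horizon form of it, for a general period. Geometric summation over laps of the ring already occurs in the memory capacity calculation of \cite{RT}. The Gram form of the kernel matrix is in \cite{Tino} and is interpreted geometrically in \cite{TFL}.

In this note we observe that the folding map has orthogonal rows of equal length, and that this alone proves the theorem. Eigenvectors, eigenvalues and the absence of further motifs can then be read from one identity. No result is assumed beyond the spectral theorem for real symmetric matrices.

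Section \ref{sec:prelim} fixes the notation and section \ref{sec:period} contains the argument. In section \ref{sec:cycle} the two theorems of \cite{Tino} are obtained from it by substitution. Section \ref{sec:examples} gives examples, and section \ref{sec:concl} compares the proofs.

\section{Preliminary concepts}
\label{sec:prelim}

Let $\W\in\RR^{N\times N}$ be a dynamic coupling and $\w\in\RR^N$ an input coupling. A scalar input $u(t)$ drives the state according to
\begin{equation}
\x(t)=\W\,\x(t-1)+\w\,u(t).
\label{eq:state}
\end{equation}
Fix a past horizon $\tau$ and list the last $\tau$ inputs, most recent first, as $\bu=(u(0),u(-1),\dots,u(-\tau+1))^\tr$. Starting from $\x(-\tau)=\mathbf{0}$, the system reaches $\x(0)=\Phi_\tau\bu$, where
\[
\Phi_\tau=[\,\w,\ \W\w,\ \dots,\ \W^{\tau-1}\w\,].
\]
The \emph{temporal kernel} and its \emph{metric tensor} are
\[
K(\bu,\bv)=\langle\Phi_\tau\bu,\Phi_\tau\bv\rangle=\bu^\tr\Q_\tau\bv,
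\qquad
\Q_\tau=\Phi_\tau^\tr\Phi_\tau .
\]
A \emph{motif} is an eigenvector of $\Q_\tau$ with a positive eigenvalue, and its \emph{weight} is the square root of that eigenvalue. As in the theorems of \cite{Tino}, motifs need not be displayed with unit length.

We call a family of pairwise orthogonal eigenvectors a \emph{complete list of motifs} if $\Q_\tau$ vanishes on its orthogonal complement. For convenience, such a list may include eigenvectors of weight zero, which contribute nothing to $K$.

\section{Temporal kernel over one period and over many}
\label{sec:period}

Suppose that after $p$ steps of the dynamics the vector $\w$ returns to $\alpha$ times itself. Then moving an input $p$ steps into the past has the same effect as multiplying it by $\alpha$, so one period should determine the whole kernel.

\begin{theorem}
\label{thm:period}
Suppose that the couplings of (\ref{eq:state}) satisfy $\W^p\w=\alpha\w$ for an integer $p\ge1$ and a real number $\alpha$. Let $\a_1,\dots,\a_p$ be an orthonormal eigenbasis of $\Q_p$, with eigenvalues $\mu_1,\dots,\mu_p$. Then, for every horizon $\tau=rp$ with integer $r\ge1$, the vectors
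\[
\m_i=(\a_i^\tr,\ \alpha\,\a_i^\tr,\ \dots,\ \alpha^{r-1}\a_i^\tr)^\tr,
\qquad i=1,\dots,p,
\]
form a complete list of motifs. Their weights are $(\gamma\mu_i)^{1/2}$, where $\gamma=1+\alpha^2+\dots+\alpha^{2(r-1)}$.
\end{theorem}

\proof
Let $\E=[\,\I,\ \alpha\I,\ \dots,\ \alpha^{r-1}\I\,]^\tr$, where $\I$ is the $p\times p$ identity, so that $\m_i=\E\a_i$. Since $\W^{j+p}\w=\alpha\W^j\w$ for all $j\ge0$,
\begin{equation}
\Phi_\tau=[\,\Phi_p,\ \alpha\Phi_p,\ \dots,\ \alpha^{r-1}\Phi_p\,]=\Phi_p\E^\tr .
\label{eq:fold}
\end{equation}
Together with $\Q_p=\sum_i\mu_i\a_i\a_i^\tr$, this gives
\begin{equation}
\Q_\tau=\E\,\Q_p\E^\tr=\sum_{i=1}^p\mu_i\,\m_i\m_i^\tr .
\label{eq:spectral}
\end{equation}
As $\E^\tr\E=\gamma\I$, the $\m_i$ are pairwise orthogonal with squared length $\gamma$. Hence (\ref{eq:spectral}) shows that $\Q_\tau\m_i=\gamma\mu_i\m_i$, and that $\Q_\tau$ annihilates every vector orthogonal to all the $\m_i$.
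\ep

Equation (\ref{eq:spectral}) can also be read as $\Q_\tau=\mathbf{g}\mathbf{g}^\tr\otimes\Q_p$ with $\mathbf{g}=(1,\alpha,\dots,\alpha^{r-1})^\tr$. The last step of the proof is thus a direct check of the classical rule for the spectrum of a Kronecker product \cite[Section 4.2]{HJ}, in the case where one factor has rank one.

\section{$\W$ as a scaled cyclic permutation}
\label{sec:cycle}

Let $\P$ be the cyclic shift on $\RR^N$, that is, $\P(x_1,\dots,x_N)^\tr=(x_N,x_1,\dots,x_{N-1})^\tr$. The simple cycle reservoir has $\W=\nu\P$.

\begin{theorem}[{\cite[Theorem 7.1]{Tino}}]
\label{thm:cycle}
Let $\W=\nu\P$ with $\nu\in(0,1)$, and let $\w\in\RR^N$ be arbitrary. Let $\til\m_1,\dots,\til\m_N$ be an orthonormal complete list of motifs at horizon $N$, with weights $\til\omega_i$. Then at horizon $\tau=\ell N$, for any integer $\ell\ge1$, a complete list of motifs and their weights is
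\[
\m_i=(\til\m_i^\tr,\ \nu^N\til\m_i^\tr,\ \dots,\ \nu^{(\ell-1)N}\til\m_i^\tr)^\tr,
\qquad
\omega_i=\til\omega_i\left(\frac{1-\nu^{2\tau}}{1-\nu^{2N}}\right)^{1/2},
\]
for $i=1,\dots,N$.
\end{theorem}

\proof
Since $\P^N$ is the identity, Theorem \ref{thm:period} applies with $p=N$, $\alpha=\nu^N$, $r=\ell$ and $\mu_i=\til\omega_i^2$. The geometric sum $\gamma$ equals $(1-\nu^{2\tau})/(1-\nu^{2N})$.
\ep

\subsection{Input coupling $\w$ with a shorter period}

Now let $N=kp$ and let $\w=(\s^\tr,\dots,\s^\tr)^\tr$ consist of $k$ copies of $\s\in\RR^p$. Write $\ov\P$ for the cyclic shift on $\RR^p$. The result of \cite{Tino} is phrased in terms of the $p\times p$ matrix $\T$ with entries
\[
T_{i,j}=\nu^{i+j-2}\,\langle\s,\ov\P^{\,|j-i|}\s\rangle
=\langle(\nu\ov\P)^{i-1}\s,\ (\nu\ov\P)^{j-1}\s\rangle .
\]
The two expressions agree because a shift preserves inner products.

\begin{theorem}[{\cite[Theorem 7.2]{Tino}}, weights corrected]
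\label{thm:periodic}
Let $\W=\nu\P$ with $\nu\in(0,1)$, and let $\w$ consist of $k$ copies of $\s\in\RR^p$. Let $\ov\m_1,\dots,\ov\m_p$ be an orthonormal eigenbasis of $\T$, with eigenvalues $\ov\lambda_i$. Then at horizon $\tau=\ell N$, for any integer $\ell\ge1$, a complete list of motifs and their weights is
\[
\m_i=(\ov\m_i^\tr,\ \nu^p\,\ov\m_i^\tr,\ \dots,\ \nu^{\tau-p}\,\ov\m_i^\tr)^\tr,
\qquad
\omega_i=\left(k\,\ov\lambda_i\ \frac{1-\nu^{2\tau}}{1-\nu^{2p}}\right)^{1/2},
\]
for $i=1,\dots,p$. In particular, at most $p$ independent motifs have non-zero weight.
\end{theorem}

\proof
The vector $\P^j\w$ consists of $k$ copies of $\ov\P^{\,j}\s$. Hence $\W^p\w=\nu^p\w$ and $\Q_p=k\T$. Apply Theorem \ref{thm:period} with $\alpha=\nu^p$, $r=\ell k$ and $\mu_i=k\ov\lambda_i$.
\ep

The weights printed in \cite{Tino} lack the factor $k$ under the square root. In the original proof this factor is present in the entries of the block $\Q^{(1,1)}$, but is dropped from its sub-block $\mathbf{C}^{(1,1)}$. The printed weights are exactly those of the rescaled coupling $\w/\sqrt{k}$. The motifs, their number and the ratios of their weights are unaffected.

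\begin{corollary}
\label{cor:orth}
In the setting of Theorem \ref{thm:periodic}, suppose that the $p$ cyclic shifts of $\s$ are pairwise orthogonal. Then one can take $\ov\m_i=\e_i$, the standard basis of $\RR^p$, and
\[
\omega_i=\sqrt{k}\,\|\s\|\,\nu^{i-1}\left(\frac{1-\nu^{2\tau}}{1-\nu^{2p}}\right)^{1/2}.
\]
\end{corollary}

\proof
Here $\T=\|\s\|^2\,\mathrm{diag}(1,\nu^2,\dots,\nu^{2(p-1)})$.
\ep

The blocks $\s=\e_1$ and $\s=(1,-1,-1,-1)^\tr$ have orthogonal shifts, and their norms are $1$ and $2$. They give the two cases of \cite[Corollary 7.3]{Tino}, with the same correction by $\sqrt{k}$.

\section{Illustrative examples}
\label{sec:examples}

The proof of the main theorem is now complete. The first example below confirms the correction, and the other two show that the argument reaches beyond the original hypotheses.

\paragraph{The factor $\sqrt{k}$.}
Take $N=2$, $\W=\nu\P$ and $\w=(1,1)^\tr$, so that $p=1$, $k=2$ and $\T=(1)$. Both rows of $\Phi_\tau$ equal $\mathbf{g}^\tr=(1,\nu,\dots,\nu^{\tau-1})$, so $\Q_\tau=2\,\mathbf{g}\mathbf{g}^\tr$. Its non-zero eigenvalue is $2(1-\nu^{2\tau})/(1-\nu^2)$, in agreement with Theorem \ref{thm:periodic}. The uncorrected formula gives half of this value.

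\paragraph{An aperiodic coupling with few motifs.}
Take $N=4$, $\W=\nu\P$ and $\w=(1,1,-1,-1)^\tr$. This vector is not a repetition of a shorter block, yet $\W^2\w=-\nu^2\w$ and $\Q_2=4\,\mathrm{diag}(1,\nu^2)$. By Theorem \ref{thm:period}, at every even horizon the two vectors
\[
(1,0,-\nu^2,0,\nu^4,0,\dots)^\tr
\quad\hbox{and}\quad
(0,1,0,-\nu^2,0,\nu^4,\dots)^\tr
\]
form a complete list of motifs. Aperiodicity alone therefore does not guarantee $N$ motifs.

\paragraph{A horizon that ends inside a period.}
The experiments of \cite{TFL} use $N=150$ and $\tau=336$, and \cite[Remark 4.5]{FLT} points out the difficulty of describing motifs when $N$ does not divide $\tau$. Suppose that $\W^p\w=\alpha\w$ and that $\tau\ge p$ is arbitrary. Choose $r$ with $rp\ge\tau$ and keep only the first $\tau$ rows of $\E$. Then $\Phi_\tau=\Phi_p\E^\tr$ still holds, and $\D=\E^\tr\E$ is diagonal, with
\[
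D_{j,j}=1+\alpha^2+\dots+\alpha^{2\lfloor(\tau-j)/p\rfloor}\ \ge\ 1 .
\]
So $\U=\E\D^{-1/2}$ has orthonormal columns, and $\Q_\tau=\U\,(\D^{1/2}\Q_p\D^{1/2})\,\U^\tr$. Thus $\U$ maps an orthonormal eigenbasis of the $p\times p$ matrix in parentheses to a complete list of motifs, with the same eigenvalues. Every motif is again a damped repetition of one block, now cut off after $\tau$ entries.

\section{Discussion and Conclusion}
\label{sec:concl}

The original proof finds the repetition among the entries of $\Q_\tau$. We have used it one step earlier, in the columns of $\Phi_\tau$, where it is visible without calculation. This has four consequences.

\begin{enumerate}
\item
The general case needs no formula for the entries of $\Q_\tau$, no use of the orthogonality of $\P$, no partition into $\ell^2$ blocks and no block-row verification of a candidate eigenvector. These steps are replaced by equations (\ref{eq:fold}) and (\ref{eq:spectral}).

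\item
The periodic case needs no second argument. The original route passes from length $p$ to length $N$ through a further partition into $k^2$ blocks, and then from $N$ to $\tau$. The state dimension plays no role in Theorem \ref{thm:period}, so we pass from $p$ to $\tau$ directly.

\item
Verifying eigenvectors does not by itself exclude other motifs, for which a rank argument is needed. Equation (\ref{eq:spectral}) accounts for all of $\Q_\tau$, so the bound on the number of motifs comes with it.

\item
The proof isolates the exact cause of the block structure. Suppose, for arbitrary couplings and some $\tau>p$, that every motif is a block of length $p$ repeated with ratio $\alpha$. Then $\e_{p+1}-\alpha\e_1\in\RR^\tau$ is orthogonal to every motif, so it lies in $\ker\Q_\tau=\ker\Phi_\tau$. This says that $\W^p\w=\alpha\w$. The hypothesis of Theorem \ref{thm:period} is therefore necessary as well as sufficient.
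\end{enumerate}

\end{document}
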